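# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE LINE SEARCH MULTIGRID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Wen and Goldfarb for their line search multigrid method on nonconvex problems. The length and slope bounds assumed for the "direct search" directions are shown to pass, with new constants, to the "recursive search" directions, so the usual single-level argument applies on the finest level. We assume that the objective is bounded below and that the model gradients have a common Lipschitz constant on their level sets. Like the original proof, ours concerns runs in which every line search returns and every coarse minimization takes at least one step. Under these hypotheses it also gives an $O(\epsilon^{-2})$ iteration bound for a fixed hierarchy of levels, and R-linear convergence when the models are uniformly convex.

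**Key words.** nonconvex optimization, multigrid/multilevel method, line search, global convergence, iteration complexity

**AMS subject classifications.** 65K05, 65N55, 90C06, 90C26

## 1. Introduction.

Discretizing an infinite-dimensional optimization problem on a hierarchy of grids produces functions $f_\ell:\mathbb R^{n_\ell}\to\mathbb R$, $\ell=\mathrm N_0,\dots,\mathrm N$, ordered from coarse to fine. Multigrid optimization methods use the coarse functions to build search directions for the finest problem

$$\min_x\ f_{\mathrm N}(x). \tag{1.1}$$

A general framework of this kind is due to Nash [7]. The convergence proofs of Borzì [1] and Nash [8] rely on a step of a convergent single-level method being taken in every cycle. Gratton, Sartenaer, and Toint [5] dispensed with such "smoothing" steps by means of trust regions, and a regularization counterpart with complexity bounds is studied in [2]. Wen and Goldfarb [12] dispensed with them in a line search method by adding one acceptance test on the coarse levels. Their main result [12, Theorem 3.18] is that the finest level gradients tend to zero, for any number of levels and without convexity.

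The later line search analyses known to us treat other settings. Ho, Kočvara, and Parpas [6] consider two levels, a strongly convex objective, and a Newton-type coarse model. Vanmaele, Elshiaty, and Petra [11] bound both the length and the slope of the coarse correction in terms of the gradient. Their argument is the closest to ours, but it needs two levels, strong convexity, and an exact coarse solve. A Riemannian method is analyzed in [3], where descent of the coarse corrections is obtained from a convexity assumption. We know of no proof of the nonconvex theorem other than the original one.

That proof makes two inductions over the levels. The first bounds the search directions by a constant. The second carries coupled lower bounds for slopes and step sizes, in which the exponent of the gradient norm doubles from each level to the next. In this paper we bound a recursive direction by a multiple of the *current gradient norm*. This is possible because a coarse minimization has at most $\mathrm K$ steps, each of which enlarges the gradient by at most a fixed factor. Recursive directions then satisfy the same two inequalities as direct ones, and a single induction, involving only two adjacent levels at a time, proves the theorem. It requires no bookkeeping of nested iterations and no uniform bound on the gradients. The exponent stays equal to $2$, so the separate convex analysis of [12, section 3.1] is no longer needed for R-linear convergence.

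The remaining ingredients are known, and we prove them where they are used. Estimating the slope through the first coarse step is the idea of [12]. The step size estimate is the classical Armijo–Goldstein argument [4, 9]. The growth estimate is a discrete Gronwall inequality; a bound on gradient growth across coarse corrections is also used for multilevel Newton methods in [10].

Section 2 describes the method. The nonconvex theorem is proved in section 3.1 and the convex one in section 3.2. Section 4, on which these proofs do not depend, examines the two conventions about runs that we inherit from [12].

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Iteration $k$ on level $\ell$ is called iteration $(\ell,k)$. For its iterate $x_{\ell,k}$ and its model $\psi_\ell$ we write $\psi_{\ell,k}:=\psi_\ell(x_{\ell,k})$ and $g_{\ell,k}:=\nabla\psi_\ell(x_{\ell,k})$.

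## 2. The line search multigrid method.

**2.1. Models and search directions.** Let each $f_\ell$ be continuously differentiable. The restriction from level $\ell$ to level $\ell-1$ is a matrix $R_\ell$ and, with the normalization of [12], the prolongation is $P_\ell=R_\ell^\top$. Put $\varpi:=\max\{1,\max_\ell\|R_\ell\|\}$, and fix $\kappa\in(0,1)$ and an integer $\mathrm K\ge1$.

A *minimization sequence* on level $\ell$ starts from a point $x_{\ell,0}$ and works on a fixed model $\psi_\ell$. On the finest level, $\psi_{\mathrm N}=f_{\mathrm N}$. Iteration $(\ell,k)$ may start a sequence on level $\ell-1$ from $x_{\ell-1,0}=R_\ell x_{\ell,k}$, with the model

$$\psi_{\ell-1}(y)=f_{\ell-1}(y)-\big(\nabla f_{\ell-1}(x_{\ell-1,0})-R_\ell g_{\ell,k}\big)^\top y. \tag{2.1}$$

Differentiating (2.1) gives

$$g_{\ell-1,0}=R_\ell g_{\ell,k}. \tag{2.2}$$

**Algorithm 1** (a minimization sequence on level $\ell$). For $k=0,1,2,\dots$:

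*Step 1.* Return $x_{\ell,k}$ if $g_{\ell,k}=0$, if $\ell<\mathrm N$ and $k=\mathrm K$, or if some further stopping test is met.

*Step 2.* Compute a direction $d_{\ell,k}$ in one of two ways.

- *Direct search.* Compute $d_{\ell,k}$ on level $\ell$.
- *Recursive search,* allowed only if $\ell>\mathrm N_0$ and $\|R_\ell g_{\ell,k}\|\ge\kappa\|g_{\ell,k}\|$. Run Algorithm 1 on level $\ell-1$ with the model (2.1). If it returns $x_{\ell-1,m}$, set $d_{\ell,k}=P_\ell(x_{\ell-1,m}-x_{\ell-1,0})$.

*Step 3.* Obtain $\alpha_{\ell,k}$ from Algorithm 2 below, and set $x_{\ell,k+1}=x_{\ell,k}+\alpha_{\ell,k}d_{\ell,k}$.

The method of [12] uses particular stopping tests in Step 1, among them $\|g_{\ell,k}\|\le\epsilon_\ell$, and a particular rule for the choice in Step 2. We leave both arbitrary.

For $\beta,\eta>0$, we call $d_{\ell,k}$ a *$(\beta,\eta)$-direction* if

$$\|d_{\ell,k}\|\le\beta\|g_{\ell,k}\|\qquad\text{and}\qquad-g_{\ell,k}^\top d_{\ell,k}\ge\eta\|g_{\ell,k}\|^2. \tag{2.3}$$

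In this language, [12, Condition 2.4] reads as follows.

CONDITION 2.1. *There are $\beta_{\mathcal D},\eta_{\mathcal D}>0$ such that every direct search direction is a $(\beta_{\mathcal D},\eta_{\mathcal D})$-direction.*

**2.2. The line search procedure.** Fix $\alpha_\rho>0$, $\tau\in(0,1)$, $0<\rho_1<\frac12$, and $1-\rho_1\le\rho_2\le1$. A step size $\alpha$ is tested against the Armijo condition

$$\psi_\ell(x_{\ell,k}+\alpha d_{\ell,k})\le\psi_{\ell,k}+\rho_1\alpha\,g_{\ell,k}^\top d_{\ell,k} \tag{2.4}$$

and the condition of Wen and Goldfarb

$$\psi_\ell(x_{\ell,k}+\alpha d_{\ell,k})>\psi_{\ell,0}+\rho_2\,g_{\ell,0}^\top(x_{\ell,k}+\alpha d_{\ell,k}-x_{\ell,0}). \tag{2.5}$$

**Algorithm 2** (backtracking). Return the first $\alpha$ among $\alpha_\rho,\tau\alpha_\rho,\tau^2\alpha_\rho,\dots$ that satisfies (2.4) and, if $\ell<\mathrm N$, also (2.5).

By a *run* we mean an execution of Algorithm 1 on level $\mathrm N$ in which every line search returns and every coarse minimization sequence takes at least one step. Both properties are used implicitly in [12, Lemmas 3.15 and 3.16].

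## 3. Convergence analysis.

All statements in this section refer to a fixed run.

**3.1. General nonconvex problems.** Our hypothesis on the functions is the following.

*Assumption 3.1.* The function $f_{\mathrm N}$ is bounded below. There is $L>0$ such that, for every minimization sequence, $\nabla\psi_\ell$ is $L$-Lipschitz on the level set $\mathcal D_\ell=\{x:\psi_\ell(x)\le\psi_{\ell,0}\}$.

This is [12, Assumption 3.13], with boundedness of the level sets weakened to a lower bound on $f_{\mathrm N}$.

The first lemma concerns a single line search. It rests on the fact that short steps always pass (2.4) and, when $k=0$, always fail (2.5).

LEMMA 3.2. *Suppose Assumption 3.1 holds and $\rho_2<1$. Let $\ell=\mathrm N$ or $k=0$. If $x_{\ell,k}\in\mathcal D_\ell$ and $d_{\ell,k}$ is a $(\beta,\eta)$-direction, then*

$$\psi_{\ell,k}-\psi_{\ell,k+1}\ge c(\beta,\eta)\|g_{\ell,k}\|^2, \tag{3.1}$$

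*where $c(\beta,\eta):=\rho_1\eta\min\{\alpha_\rho,\tau t_*\}$ and $t_*:=2(1-\rho_2)\eta/(L\beta^2)$.*

*Proof.* Drop the subscripts and set

$$u(t)=\psi(x+td)-\psi(x)-\rho_2\,t\,g^\top d.$$

Since $u(0)=0$ and $u'(0)=(1-\rho_2)g^\top d<0$, the function $u$ is negative for $t>0$ up to its first positive zero, if there is one. Let $s$ be such a first zero. The segment from $x$ to $x+sd$ then lies in $\mathcal D_\ell$, so $u'(t)\le u'(0)+Lt\|d\|^2$ on $[0,s]$. Integrating and using (2.3), we get

$$0=u(s)\le s\Big(\tfrac12L\beta^2s-(1-\rho_2)\eta\Big)\|g\|^2,$$

so $s\ge t_*$. Hence $u\le0$ on $[0,t_*]$ in every case.

If $\ell<\mathrm N$ and $k=0$, then (2.5) says that $u(\alpha)>0$, so the accepted step size exceeds $t_*$. If $\ell=\mathrm N$, every $\alpha\le t_*$ satisfies (2.4) because $\rho_1<\rho_2$, so backtracking returns either $\alpha_\rho$ or a step size larger than $\tau t_*$. In both cases $\alpha_{\ell,k}\ge\min\{\alpha_\rho,\tau t_*\}$, and (2.4) and (2.3) give (3.1). □

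The second lemma carries Condition 2.1 over to the recursive directions.

LEMMA 3.3. *Suppose Condition 2.1 and Assumption 3.1 hold and $\rho_2<1$. For each level $\ell$ there are $\beta_\ell,\eta_\ell>0$ such that every search direction on level $\ell$ is a $(\beta_\ell,\eta_\ell)$-direction.*

*Proof.* On level $\mathrm N_0$ all directions are direct, so $(\beta_{\mathcal D},\eta_{\mathcal D})$ will do. Suppose the claim holds on level $\ell-1$ with constants $(\beta,\eta)$. Let $d=P_\ell(y_m-y_0)$ be a recursive direction on level $\ell$, computed at a point with gradient $g$. Here $y_0,\dots,y_m$, with $1\le m\le\mathrm K$, are the coarse iterates. Write $\psi$ for their model and $h_i=\nabla\psi(y_i)$. By (2.2) and Step 2,

$$h_0=R_\ell g,\qquad\kappa\|g\|\le\|h_0\|\le\varpi\|g\|.$$

The induction hypothesis and (2.4) show that the values $\psi(y_i)$ decrease, so all $y_i$ lie in $\mathcal D_{\ell-1}$.

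1\. *Length.* We have $\|y_{i+1}-y_i\|\le\alpha_\rho\beta\|h_i\|$. The Lipschitz bound then gives $\|h_{i+1}\|\le q\|h_i\|$ with $q=1+L\alpha_\rho\beta$. Therefore

$$\|d\|\le\varpi\alpha_\rho\beta\sum_{i=0}^{m-1}q^i\|h_0\|\le\frac{\varpi^2q^{\mathrm K}}{L}\|g\|. \tag{3.2}$$

2\. *Slope.* Apply (2.5) to the last coarse step, then monotonicity, then Lemma 3.2 to the first coarse step:

$$-g^\top d=-h_0^\top(y_m-y_0)>\frac{\psi(y_0)-\psi(y_m)}{\rho_2}\ge\frac{\psi(y_0)-\psi(y_1)}{\rho_2}\ge\frac{\kappa^2c(\beta,\eta)}{\rho_2}\|g\|^2. \tag{3.3}$$

So we may take $\beta_\ell=\max\{\beta_{\mathcal D},\varpi^2q^{\mathrm K}/L\}$ and $\eta_\ell=\min\{\eta_{\mathcal D},\kappa^2c(\beta,\eta)/\rho_2\}$. □

Global convergence now follows as it does on a single level.

THEOREM 3.4. *Suppose a run satisfies Condition 2.1 and Assumption 3.1, and $\rho_2<1$. With $c:=c(\beta_{\mathrm N},\eta_{\mathrm N})>0$, every iteration on the finest level satisfies*

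$$f_{\mathrm N}(x_{\mathrm N,k})-f_{\mathrm N}(x_{\mathrm N,k+1})\ge c\,\|\nabla f_{\mathrm N}(x_{\mathrm N,k})\|^2. \tag{3.4}$$

*For any $\epsilon>0$, at most $(f_{\mathrm N}(x_{\mathrm N,0})-\inf f_{\mathrm N})/(c\epsilon^2)$ of these iterations have $\|\nabla f_{\mathrm N}(x_{\mathrm N,k})\|>\epsilon$. In particular, if the run is infinite, then*

$$\lim_{k\to\infty}\|\nabla f_{\mathrm N}(x_{\mathrm N,k})\|=0.$$

*Proof.* By Lemma 3.3, every $d_{\mathrm N,k}$ is a $(\beta_{\mathrm N},\eta_{\mathrm N})$-direction. By (2.4) the iterates stay in $\mathcal D_{\mathrm N}$, and Lemma 3.2 gives (3.4). Summing over the iterations, we obtain

$$c\sum_k\|\nabla f_{\mathrm N}(x_{\mathrm N,k})\|^2\le f_{\mathrm N}(x_{\mathrm N,0})-\inf f_{\mathrm N}<\infty,$$

which implies the other two assertions. □

*Remark 3.5.* Theorem 3.4 contains [12, Theorem 3.18]. The counterpart of (3.4) in that paper, inequality (3.31), allows exponents up to $2^{\mathrm N-\mathrm N_0+1}$ in place of $2$. Our constant $c$ depends only on $L,\varpi,\kappa,\mathrm K,\beta_{\mathcal D},\eta_{\mathcal D}$, the line search parameters, and the number of levels. In particular, it does not depend on the stopping tolerances.

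**3.2. Uniformly convex problems.** For convex problems, [12] takes $\rho_2=1$ and works with the following bounds on the models.

*Assumption 3.6.* Each $f_\ell$ is convex and twice continuously differentiable. There are $0<\chi\le M$ such that, for every minimization sequence, $\chi I\preceq\nabla^2\psi_\ell\preceq MI$ on $\mathcal D_\ell$.

The two lemmas above also yield the convergence and the R-linear rate asserted in [12, Theorems 3.10 and 3.11], with a different rate constant.

THEOREM 3.7. *Suppose a run satisfies Condition 2.1 and Assumption 3.6, and $1-\rho_1\le\rho_2\le1$. Then $f_{\mathrm N}$ has a unique minimizer $x^*$, and there is $\theta\in[0,1)$ such that*

$$\frac\chi2\|x_{\mathrm N,k}-x^*\|^2\le f_{\mathrm N}(x_{\mathrm N,k})-f_{\mathrm N}(x^*)\le\theta^k\big(f_{\mathrm N}(x_{\mathrm N,0})-f_{\mathrm N}(x^*)\big).$$

*Proof.* 1. Each $\mathcal D_\ell$ is convex, so $\nabla\psi_\ell$ is $M$-Lipschitz on it and

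$$\psi_\ell(z)\ge\psi_\ell(x)+\nabla\psi_\ell(x)^\top(z-x)+\frac\chi2\|z-x\|^2\qquad(x,z\in\mathcal D_\ell). \tag{3.5}$$

It follows that $\mathcal D_{\mathrm N}$ is compact, that $x^*$ exists and is unique, and that Assumption 3.1 holds with $L=M$.

2\. We check that (3.4) also holds when $\rho_2=1$. Suppose a trial point along a descent direction from $x_{\ell,k}\in\mathcal D_\ell$ passes (2.4). It then lies in $\mathcal D_\ell$ and differs from $x_{\ell,0}$, so it passes (2.5) by (3.5). Thus Algorithm 2 is plain Armijo backtracking on every level. The argument given for $\ell=\mathrm N$ now proves Lemma 3.2 on every level, with $\rho_1$ replacing $\rho_2$ in $u$ and $t_*$. Lemma 3.3 and Theorem 3.4 used $\rho_2<1$ only through Lemma 3.2, so they remain valid.

3\. Let $e_k=f_{\mathrm N}(x_{\mathrm N,k})-f_{\mathrm N}(x^*)$. Applying (3.5) to $x^*$ and $x_{\mathrm N,k}$ in both orders gives

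$$\frac\chi2\|x_{\mathrm N,k}-x^*\|^2\le e_k\le\frac1{2\chi}\|g_{\mathrm N,k}\|^2.$$

By (3.4), $e_{k+1}\le(1-2\chi c)e_k$. Take $\theta=\max\{0,1-2\chi c\}$. □

## 4. Practical issues.

We now look at the two properties included in the definition of a run. Neither follows from the parameter ranges stated in [12].

**4.1. Termination of the line search.** It is shown in [12, Lemma 2.7] that acceptable step sizes exist, but backtracking can miss them on the first coarse iteration. For $\psi(y)=y^2/2$, $y_0=1$, and $d=-1$, condition (2.5) reads $\alpha>2(1-\rho_2)$. No trial step passes if $\alpha_\rho\le2(1-\rho_2)$. Any statement about the iterates therefore presupposes that the line searches return.

On the coarse levels, section 3.1 uses only (2.4), (2.5), and $0<\alpha_{\ell,k}\le\alpha_\rho$. Theorem 3.4 thus covers any other coarse level procedure that finds such a step size.

**4.2. Empty coarse sequences.** In [12], recursion requires $\|R_\ell g_{\ell,k}\|\ge\epsilon_\ell$, and the coarse sequence returns at once only if $\|R_\ell g_{\ell,k}\|\le\epsilon_{\ell-1}$. Empty sequences are therefore impossible when $\epsilon_{\ell-1}<\epsilon_\ell$, as in the experiments of that paper.

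For other tolerances, an empty sequence produces the direction $0$. Such a direction satisfies the length bound in (2.3) and leaves the iterate unchanged. It cannot be accepted as the first step of a coarse sequence, because (2.5) is strict. Hence the proofs of Lemma 3.3 and of (3.4) apply unchanged to all iterations with a nonzero direction.

After a zero step at $x_{\mathrm N,k}\ne0$, the switching rule of [12, Algorithm 1, Step 3.2] forces a direct step from the same point, so the gradients still tend to zero. After a zero step at $x_{\mathrm N,k}=0$, that rule repeats the same empty call forever at a nonstationary point. This one case has to be excluded from [12, Theorem 3.18] as well.

## 5. Discussion.

A bounded number of line search steps on a coherent coarse model, accepted under (2.4) and (2.5), produces a direction of the same kind as a direct search direction. This is the whole multilevel content of the convergence theorem, in the convex and the nonconvex case alike.

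The constants in Lemma 3.3 deteriorate very quickly as levels are added. Our bounds therefore concern a fixed hierarchy and do not explain the nearly mesh-independent behavior seen in some computations. Such an explanation would need assumptions relating $f_{\ell-1}$ to $f_\ell$, and none are made here.
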